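# Berk-Nash Equilibrium without Stationarity: Existence, Learning and Endogenous Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berk-Nash equilibrium requires a stationary distribution, so it makes no prediction for a random walk or an explosive economy. We replace that distribution by an information-weighted eigenmeasure that may put mass at infinity. If rescaled transitions, relative entropies and payoffs have limits at infinity, and discounting dominates perceived payoff growth, the resulting equilibrium exists without any tightness condition. If noise is also small relative to large states, then almost surely any point mass to which a forward-looking Bayesian's beliefs converge is an equilibrium belief. The eigenvalue is the growth factor of her information. In convex one-parameter models where large states push beliefs toward stabilizing behavior, every limit point of beliefs is an equilibrium belief. We apply the theory to a Gaussian linear-quadratic regulator who omits a bounded nonlinearity. On an open set of primitives no Berk-Nash equilibrium exists, and learning drives the autoregressive root at large states to exactly one. In one dimension, if the omitted term tends to $\pm c$ with $c>0$ and the prior density is bounded below, the largest overshoots of the root are asymptotic to $c^2/\ln t$.

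*Journal of Economic Literature* Classification Numbers: C11, C61, C62, D83

## 1 Introduction

An agent with a misspecified model chooses actions, the actions generate data, and the data determine which of her models fits best. Building on Berk (1966), Esponda and Pouzo (2016, 2021) describe the steady states of this loop by Berk-Nash equilibrium. Anderson, Duanmu, Ghosh and Khan (2023), hereafter ADGK, prove existence for Markov decision processes with unbounded states under a tightness condition. They show that a Gaussian autoregression has an equilibrium exactly when its root is below one. They also ask for a better learning foundation, since theirs needs compact states and convergence in total variation.

The unit root marks a real limit of the theory. When the agent controls the state, stationarity depends on her policy and therefore on what she learns. An analyst who assumes stability has assumed part of the answer. This paper asks what a misspecified Bayesian comes to believe when stability is not assumed.

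Our starting point is that a likelihood weights dates by their information. In an autoregression, a state of size $R$ counts for about $R^2$ ordinary observations, so dates of vanishing frequency can determine beliefs. We therefore work with the distribution of *evidence* across states, including states at infinity. We ask this distribution to reproduce itself up to a growth factor $g\ge1$, and call the outcome an *eigen-equilibrium*. There are four main results.

1. Theorem 1 proves existence when the rescaled primitives have limits at infinity and discounting dominates perceived payoff growth. It uses no tightness, Lyapunov or uniform integrability condition. Eigen-equilibria with no mass at infinity are Berk-Nash equilibria. Those with mass both at finite states and at infinity must have $g=1$.

2. Theorem 2 is the learning foundation. It assumes in addition that noise is small relative to large states. Almost surely, if the beliefs of a fully forward-looking Bayesian converge to a point mass, the limit is an eigen-equilibrium belief. Nothing is assumed about the behavior of the state or its frequencies. In Gaussian models with asymptotically linear optimal dynamics, in any dimension, a limit that is not Berk-Nash must produce a root of modulus $\sqrt g$.

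3. Theorem 3 removes the convergence hypothesis for convex one-parameter models that are self-correcting at large states (Assumption 5). The state space remains general.

4. Theorem 4 treats a Gaussian linear-quadratic regulator who omits a bounded nonlinearity. Whenever there is no Berk-Nash equilibrium, she converges almost surely to the belief whose policy has a root of exactly one at large states. This happens on an open set of primitives. In one dimension, under conditions on the prior and the tails of the omitted term, we find the exact rate at which the root overshoots one.

A unit root, which is a knife-edge case for a given process, is thus a robust outcome of learning.

Convergence of misspecified learning is studied by Esponda, Pouzo and Yamamoto (2021), Fudenberg, Lanzani and Strack (2021), Heidhues, Kőszegi and Strack (2021), Frick, Iijima and Ishii (2023) and Dai, Chen and Qian (2026). These papers have no controlled unbounded state. The first and third contain one-dimensional convergence theorems that are the antecedents of Theorem 3. Zhu and Han (2026) compute and learn stationary equilibria of Markov decision processes. Shalizi (2009) extends Berk's theorem to dependent data for which a divergence rate per period exists.

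The mechanism in Theorem 4 is related to bursting in adaptive control, where estimates drift toward instability until a burst corrects them (B. D. O. Anderson, 1985; España and Praly, 1993). Patzelt and Pawelzik (2011) connect adaptive control to criticality. The least-squares learning literature often excludes unstable estimates by a projection facility (Marcet and Sargent, 1989). Our agent has no such safeguard.

Section 2 gives the environment and Section 3 the results. Section 4 discusses the method, Section 5 sketches the arguments, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 The Basic Environment

### 2.1 Notational and Conceptual Preliminaries

The state space $S$ is a locally compact, $\sigma$-compact metric space. The action space $X$ and parameter space $\Theta$ are compact metric spaces. Write $z=(s,x)$. A *subjective Markov decision process* consists of a true transition function $Q(\cdot\mid z)$, a family $Q_\theta(\cdot\mid z)$, a measurable payoff $\pi(s,x,s')$ and a discount factor $\delta\in[0,1)$. The transitions have jointly measurable densities $q$ and $q_\theta>0$ with respect to a common kernel. Put $\ell_\theta=\ln(q/q_\theta)$.

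We write $\mathbb E_z$ and $\mathrm{Var}_z$ for moments under $s'\sim Q(\cdot\mid z)$, and $Qf(z)=\mathbb E_zf(s')$. The integral of $f$ against $m$ is $m(f)$. Functions of $s$ are also regarded as functions of $z$. Spaces $\Delta(\cdot)$ of probability measures carry the weak topology, and $\delta_\theta$ is the point mass at $\theta$. The letter $C$ denotes finite constants.

**Definition 2.1.** A measure $m\in\Delta(S\times X)$ is a *Berk-Nash equilibrium* with belief $\nu\in\Delta(\Theta)$ if:

1. **Optimality:** for $(s,x)$ in the support of $m$, action $x$ is optimal at $s$ under the transition function $\bar Q_\nu=\int Q_\theta\,\nu(d\theta)$.
2. **Belief Restriction:** $\nu$ is carried by the minimizers of $\theta\mapsto\int\mathbb E_z\ell_\theta\,m(dz)$.
3. **Stationarity:** $m(Qf)=m(f)$ for all bounded continuous $f$ on $S$.

The learning agent has a full-support prior $\mu_0$ and posterior
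$$\mu_t(d\theta)\propto\exp\Big(-\sum_{\tau<t}\ell_\theta(z_\tau,s_{\tau+1})\Big)\mu_0(d\theta).$$
Let $J_\theta(\sigma;s)$ be the expected discounted payoff under $Q_\theta$ of a history-dependent plan $\sigma$ started at $s$. Throughout, the agent is *Bayes-optimal*: $x_t$ is the first action of a plan maximizing $\int J_\theta(\sigma;s_t)\,\mu_t(d\theta)$. She therefore takes future learning into account. "Almost surely" refers to the true law $Q$.

### 2.2 Antecedent Results

Esponda and Pouzo (2021) prove existence for finite $S$ and $X$, and show that limits of state-action frequencies are equilibria under identification. For noncompact $S$, ADGK require the stationary distributions of truncated problems to form a tight family. Two examples show what remains outside these results.

**Example 1 (AR(1) process; ADGK, with known variance).** There is one action and payoffs are zero, so we may take $\delta=0$. The truth is $s'=a_0s+\xi$ and the models are $s'=\theta s+\xi$, with $a_0,\theta\in[0,2]$ and $\xi\sim N(0,1)$. For $a_0\ge1$ there is no Berk-Nash equilibrium, although the model is correctly specified.

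**Example 2 (Regulator with an omitted stabilizer).** Let $S=\mathbb R^d$, $X=\Theta=[0,b]$ and $\xi\sim N(0,I)$. The truth, the models and the payoff are
$$s'=(a-x)s-\psi(s)+\xi,\qquad s'=(\theta-x)s+\xi,\qquad \pi=-|s'|^2-\kappa x^2|s|^2,$$
where $\kappa>0$ and $\psi:\mathbb R^d\to\mathbb R^d$ is bounded and continuous. One may read $\psi$ as an automatic stabilizer with limited capacity. In ordinary times the agent attributes its effect to low persistence, and chooses a feedback $x$ that may be too weak for large states.

## 3 The Main Results and Applications

### 3.1 The Main Results

Let $\bar S$ be a compact metric space containing $S$ as a dense open subset. Put $Z=\bar S\times X$ and $\partial Z=(\bar S\setminus S)\times X$. Fix a continuous *information scale* $w:S\to[1,\infty)$ that tends to infinity at $\bar S\setminus S$. A function on $S\times X$ or $\Theta\times S\times X$ *extends* if it has a finite continuous extension to $Z$ or $\Theta\times Z$.

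**Assumption 1 (Growth).** For each $f\in C(\bar S)$, the function $Lf(z)=\mathbb E_z[f(s')w(s')]/w(s)$ extends.

**Assumption 2 (Information).** The function $k(\theta,z)=\mathbb E_z\ell_\theta/w(s)$ extends.

**Assumption 3 (Payoffs).** There is a continuous $u:S\to[1,\infty)$ with $|\pi|\le C(u(s)+u(s'))$ such that
$$r_\theta(z)=\frac1{u(s)}\int\pi\,dQ_\theta(\cdot\mid z),\qquad T_\theta f(z)=\frac1{u(s)}\int fu\,dQ_\theta(\cdot\mid z)$$
extend for each $f\in C(\bar S)$, and $\beta:=\delta\sup_{\theta,z}T_\theta1(z)<1$.

These assumptions allow the true process to explode under every policy.

For $\nu\in\Delta(\Theta)$, the map $v\mapsto\max_x\int(r_\theta+\delta T_\theta v)\,\nu(d\theta)$ is a $\beta$-contraction of $C(\bar S)$. For fixed $v$ it is continuous in $\nu$, so its fixed point $v_\nu$ is continuous in $\nu$. The value function under $\bar Q_\nu$ is $uv_\nu$. The *optimality gap*
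$$G_\nu(z)=v_\nu(s)-\int(r_\theta+\delta T_\theta v_\nu)(z)\,\nu(d\theta)$$
is nonnegative and jointly continuous on $\Delta(\Theta)\times Z$. On $S\times X$ it vanishes exactly at optimal actions, and we use it to define optimality at infinity. Write $G_\theta=G_{\delta_\theta}$ and $K(\lambda,\theta)=\lambda(k(\theta,\cdot))$.

**Definition 3.1.** A triple $(\lambda,g,\nu)\in\Delta(Z)\times[1,\infty)\times\Delta(\Theta)$ is an *eigen-equilibrium* if:

1. **Optimality:** $\lambda(G_\nu)=0$.
2. **Belief Restriction:** $\nu$ is carried by the minimizers of $K(\lambda,\cdot)$.
3. **Balanced Growth:** $\lambda(Lf)=g\lambda(f)$ for all $f\in C(\bar S)$.

It is *stationary* if $\lambda(\partial Z)=0$, *critical* if $0<\lambda(\partial Z)<1$, and *escaping* if $\lambda(\partial Z)=1$. We write $\lambda^\infty$ for the restriction of $\lambda$ to $\partial Z$.

**Theorem 1.** *Under Assumptions 1–3 an eigen-equilibrium exists. Every eigen-equilibrium has the following properties.*

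*(i) $\lambda^\infty(Lf)=g\lambda^\infty(f)$ for all $f\in C(\bar S)$.*

*(ii) If it is stationary or critical, then $g=1$ and $\lambda=\lambda(1/w)\,w\,m+\lambda^\infty$, where $m$ is a stationary probability measure with $m(G_\nu)=0$.*

*(iii) If it is stationary, $m$ is a Berk-Nash equilibrium with belief $\nu$. Every Berk-Nash equilibrium with $m(w)<\infty$ arises in this way.*

Parts (i) and (ii) are a complementary slackness condition. Ordinary and extreme states can both influence beliefs only if the mass at extreme states neither grows nor decays.

For learning we need noise to average out. Call $h(z,s')$ *tame* if $\mathrm{Var}_z\,h\le Cw(s)^{2-\eta}$ for some $C$ and $\eta\in(0,1]$.

**Assumption 4 (Noise).** The function $f(s')w(s')$ is tame for $f=1$ and for all $f$ in a dense subset of $C(\bar S)$. Each $\ell_\theta$ is tame. Moreover $|\ell_\theta-\ell_{\theta'}|\le\omega(\mathrm{dist}(\theta,\theta'))\,\bar\ell$, where $\omega(0+)=0$, $\bar\ell$ is tame, and $\mathbb E_z\bar\ell\le Cw(s)$.

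Define the accumulated information $W_t$ and the *evidence measure* $\lambda_t$ by
$$w_t=w(s_t),\qquad W_t=\sum_{\tau<t}w_\tau,\qquad \Lambda_t=\sum_{\tau<t}w_\tau\delta_{z_\tau},\qquad\lambda_t=\Lambda_t/W_t.$$

**Theorem 2.** *Under Assumptions 1–4 the following holds almost surely. Suppose $\mu_t\to\delta_\theta$. Then for every*
$$g\in\big[\liminf W_t^{1/t},\ \limsup W_t^{1/t}\big]$$
*there is an eigen-equilibrium $(\lambda,g,\delta_\theta)$ with $\lambda$ in the closed convex hull of the limit points of $(\lambda_t)$. If also $w_t/W_t\to0$, then $(\lambda,1,\delta_\theta)$ is an eigen-equilibrium for every limit point $\lambda$.*

**Remark 3.2.** If $\lambda_t$ converges weakly to a measure $\lambda$ for which $K(\lambda,\cdot)$ has a unique minimizer, beliefs converge by Lemma A.1, so $\lambda$ is an eigen-equilibrium measure. For compact $S$ and $w=1$, $\lambda_t$ is the state-action frequency. Under our assumptions this gives the foundation in the Prokhorov metric that ADGK ask for.

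We next give conditions under which convergence need not be assumed. Call $\lambda\in\Delta(Z)$ *expanding* if $\lambda(Lf)\ge\lambda(f)$ for all nonnegative $f\in C(\bar S)$.

**Assumption 5 (Self-correction).** The set $\Theta$ is an interval. The derivative $k'=\partial k/\partial\theta$ is continuous on $\Theta\times Z$ and nondecreasing in $\theta$, and $K(\lambda,\cdot)$ is strictly convex for expanding $\lambda$. There is an interior point $\theta_c$ such that:

(a) $k'(\theta_c,z)<0$ for all $z\in\partial Z$;

(b) if $\theta\ge\theta_c$, $z\in\partial Z$ and $G_\theta(z)=0$, then $L1(z)\le1$, with strict inequality when $\theta>\theta_c$;

(c) if $\theta<\theta_c$, no stationary $m\in\Delta(S\times X)$ has $m(G_\theta)=0$.

Thus beliefs below $\theta_c$ destabilize the economy, beliefs above it contract large states, and large states are evidence for raising a low belief.

**Theorem 3.** *Under Assumptions 1–5, almost surely the limit points of $(\mu_t)$ are the point masses on a compact interval $I\subset[\theta_c,\max\Theta]$, possibly a singleton. Each $\theta\in I$ is the belief of an eigen-equilibrium with $g=1$, which is stationary if $\theta>\theta_c$. If there is no Berk-Nash equilibrium, then almost surely $\mu_t\to\delta_{\theta_c}$, and $(\lambda,1,\delta_{\theta_c})$ is a critical eigen-equilibrium for every limit point $\lambda$ of $(\lambda_t)$.*

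In particular, under these assumptions beliefs converge almost surely whenever the parameters that support Berk-Nash equilibria contain no nondegenerate interval.

### 3.2 Applications to Economic Settings

Let $S=\mathbb R^d$ and $w=1+|s|^2$. Compactify $S$ to the closed unit ball through $s\mapsto s/\sqrt{w(s)}$, so that points at infinity are unit vectors $e$. Call a problem *Gaussian* if:

- the truth is $s'=F(z)+\xi$ and the models are $s'=F_\theta(z)+\xi$, with $\xi\sim N(0,I)$;
- $F/\sqrt w$ and $F_\theta/\sqrt w$ extend, with boundary values $F^\infty$ and $F_\theta^\infty$, and $\delta\max|F_\theta^\infty|^2<1$;
- $\pi$ is a polynomial of degree at most two in $(s,s')$ with coefficients continuous in $x$.

**Corollary 3.3.** *Gaussian problems satisfy Assumptions 1–4. Suppose also that for each $\theta$ there is a matrix $A_\theta$ with $F^\infty(e,x)=A_\theta e$ whenever $G_\theta(e,x)=0$. Then almost surely, if $\mu_t\to\delta_\theta$, the limit $g=\lim W_t^{1/t}$ exists and at least one of the following holds:*

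- *$g=1$ and $\delta_\theta$ supports a Berk-Nash equilibrium;*
- *$A_\theta$ has an eigenvalue of modulus $\sqrt g$.*

Neither the dimension nor the number of parameters is restricted. If beliefs settle at a point that is not Berk-Nash and the state grows subexponentially, there is a root on the unit circle.

**Example 1 (contd).** An eigen-equilibrium puts no mass on $s=0$, so its belief is $\delta_{a_0}$. At infinity $L1=a_0^2$. By Theorem 1 the equilibrium is stationary for $a_0<1$, and escaping with $g=a_0^2$ for $a_0\ge1$. One concept now covers the stable, unit-root and explosive cases.

**Example 2 (contd).** An agent certain of $\theta$ uses the feedback
$$x_\theta=\frac{\theta P_\theta}{\kappa+P_\theta},\qquad\text{where $P_\theta>0$ solves}\quad 1=\frac1{P_\theta}+\frac{\delta\kappa\theta^2}{\kappa+P_\theta}.$$
The true root at large states is then $\rho(\theta)=a-x_\theta$. We consider primitives satisfying
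$$1<a<b,\qquad\delta b^2<1,\qquad\rho(a)<1,\qquad\rho(b)>0.\tag{1}$$
The economy is unstable without control, and an agent who believed $\theta=a$ would stabilize it. For any $\kappa$ and $\delta$, (1) holds when $1<a<b$ and $b$ is close to one. The function $\rho$ is smooth and strictly decreasing, and $\rho(\theta_c)=1$ at a unique $\theta_c\in(a-1,a)$.

**Theorem 4.** *Consider Example 2 under (1). Assumptions 1–5 hold for every bounded continuous $\psi$.*

*(i) Suppose there is no Berk-Nash equilibrium. Then almost surely $\mu_t\to\delta_{\theta_c}$, the state frequencies converge weakly to the unique stationary law $m_c$ of $s'=s-\psi(s)+\xi$, and*
$$\frac1t\sum_{\tau<t}|s_\tau|^2\longrightarrow\frac{m_c(s\cdot\psi)}{a-\theta_c}>m_c(|s|^2).\tag{2}$$

*(ii) Let $\psi^c(s)=s\min\{1,c/|s|\}$. For all sufficiently large $c$, there is no Berk-Nash equilibrium for any primitives in a neighborhood of $(a,b,\kappa,\delta,\psi^c)$, with the supremum norm on $\psi$.*

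*(iii) In case (i), suppose $d=1$, $\psi(s)\to\pm c$ as $s\to\pm\infty$ with $c>0$, and the prior has a density bounded away from zero. Let $\bar\theta_t$ be the posterior mean. Then almost surely*
$$\limsup_{t\to\infty}\ \big(\rho(\bar\theta_t)-1\big)\ln t=c^2.$$

With $\psi=\psi^c$, the model $\theta=a-1$ is exactly right whenever $|s|\le c$. Misspecification confined to arbitrarily remote states therefore moves the long-run belief to $\theta_c$. The gap in (2) comes from dates of zero limiting frequency. Their weight adjusts until the root equals one.

## 4 Methodological Contribution

ADGK solve a truncated problem and use tightness to ensure that no mass is lost on returning to the original one. We keep the escaping mass, weighted by the information it carries. The measure $\lambda^\infty$ plays the role of the concentration measure of DiPerna and Majda (1987).

The weighted operator $L$ does not preserve mass, so stationarity becomes an eigenvalue problem. We use the normalization familiar from Krein and Rutman (1948) inside a fixed point over actions and beliefs. The identity $L(1/w)=1/w$ supplies both the bound $g\ge1$ and the complementary slackness in Theorem 1.

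For learning, ordinary time averages fail because the last observation may carry a fixed share of all the evidence. We instead discount the measures $\Lambda_t$ at their own growth rate. This adapts the construction of conformal measures by Patterson (1976) and Denker and Urbański (1991). Normalizing martingales by accumulated information follows Lai and Wei (1982). The escape estimates for Theorem 4(iii) are of Freidlin and Wentzell (1984) type and are proved directly.

## 5 Sketch of Proofs

For Theorem 1, we add a small inflow of mass at a fixed state. A fixed point of the perturbed problem has $g>1$, and we let the inflow vanish.

For Theorem 2, optimality and belief restriction are linear conditions that $\lambda_t$ satisfies asymptotically, so they survive averaging over $t$. A suitable average also satisfies balanced growth.

For Theorem 3, beliefs can fall below $\theta_c$ only slowly. A slow descent would generate a stationary distribution, which Assumption 5(c) forbids. It follows that no single observation dominates. If beliefs keep crossing a level, mixing the evidence from upward and downward crossings gives an equilibrium at that level.

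For Theorem 4(iii), at root $1+\varepsilon$ the state escapes the stabilizer with probability roughly $e^{-c^2/\varepsilon}$ per period. Escapes must keep occurring to sustain (2), and they limit how far the root can rise. These requirements meet at $\varepsilon=c^2/\ln t$.

## 6 Open Questions and Concluding Remarks

Our assumptions do not nest those of ADGK, who allow infinite relative entropies. Assumption 4 excludes multiplicative noise when information grows like a power of the state. Since we use one scale $w$, an escaping equilibrium restricts only those parameters whose information grows at that scale, and a lexicographic refinement would be natural.

Theorem 2 gives a necessary condition. We do not claim that every eigen-equilibrium can be learned, and global convergence with several parameters remains open. A heuristic calculation suggests that the bursts in Theorem 4(iii) have size of order $\sqrt t/\ln t$. We have not proved this.

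## A Appendix

### A.1 Proof of Theorem 1

The operator $L:C(\bar S)\to C(Z)$ is positive and bounded. For bounded continuous $f$ on $S$, the function $f/w$ extends by zero, and
$$L(f/w)=(Qf)/w,\qquad\text{in particular}\quad L(1/w)=1/w,\tag{3}$$
with both sides zero on $\partial Z$. Thus $Qf$ is continuous. Also, $w$ has compact sublevel sets.

*Existence.* Fix $s^\circ\in S$ and $\varepsilon>0$. For $\lambda\in\Delta(Z)$ define $p_\lambda\in\Delta(\bar S)$ by
$$p_\lambda(f)=\frac{\lambda(Lf)+\varepsilon f(s^\circ)}{\lambda(L1)+\varepsilon}.$$
Map $(\lambda,\nu)\in\Delta(Z)\times\Delta(\Theta)$ to the set of pairs $(\lambda',\nu')$ such that $\lambda'$ has state marginal $p_\lambda$, $\lambda'(G_\nu)=0$, and $\nu'$ is carried by the minimizers of $K(\lambda,\cdot)$. The values are convex. They are nonempty by measurable selection of an optimal action. The graph is closed by continuity of $p$, $G$ and $K$.

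A correspondence with these properties on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point (Glicksberg, 1952). At that point, optimality and belief restriction hold and
$$g_\varepsilon\lambda(f)=\lambda(Lf)+\varepsilon f(s^\circ),\qquad g_\varepsilon=\lambda(L1)+\varepsilon\le\|L1\|+\varepsilon.$$
Taking $f=1/w$ gives $(g_\varepsilon-1)\lambda(1/w)=\varepsilon/w(s^\circ)>0$, so $g_\varepsilon>1$. Any limit point as $\varepsilon\to0$ is an eigen-equilibrium.

*Structure.* Part (i) is immediate for an escaping equilibrium. Otherwise $\lambda(1/w)>0$, and (3) gives $g=1$. Put $m=w^{-1}\lambda/\lambda(1/w)$. Then $m(G_\nu)=0$, $m(w)<\infty$, and $m$ is stationary by (3). Stationarity applied to the integrable function $fw$ gives $m(wLf)=m(wf)$. Subtracting $\lambda(1/w)$ times this identity from balanced growth proves (i).

If $\lambda^\infty=0$, then $K(\lambda,\theta)=\int\mathbb E_z\ell_\theta\,m(dz)/m(w)$, so $m$ is a Berk-Nash equilibrium. Conversely, for a Berk-Nash equilibrium with $m(w)<\infty$, the same identities show that $(wm/m(w),1,\nu)$ is an eigen-equilibrium. ∎

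### A.2 Proof of Theorem 2

**Lemma A.1.** *Almost surely, for all $f\in C(\bar S)$ and all $\varepsilon>0$,*
$$\Lambda_t(Lf)=\Lambda_{t+1}(f)+o(W_t),\tag{4}$$
$$\mu_t\{\theta:K(\lambda_t,\theta)>\min K(\lambda_t,\cdot)+\varepsilon\}\to0.\tag{5}$$

*Proof.* Let $h$ be tame and put $Y_\tau=h(z_\tau,s_{\tau+1})-\mathbb E_{z_\tau}h$. Since $W_{\tau+1}$ is known at date $\tau$, the series $\sum Y_\tau/W_{\tau+1}$ is a martingale. Its conditional variances sum to at most
$$C\sum_\tau w_\tau/W_{\tau+1}^{1+\eta}\le C(1+1/\eta).$$
It therefore converges. As $W_t\ge t$, Kronecker's lemma gives $\sum_{\tau<t}Y_\tau=o(W_t)$.

Taking $h=f(s')w(s')$ proves (4) for $f=1$ and for a countable dense set of $f$. The case $f=1$ gives $W_{t+1}=O(W_t)$, so (4) extends to all $f$ by uniform approximation.

Taking $h=\ell_\theta$ gives
$$W_t^{-1}\sum_{\tau<t}\ell_\theta(z_\tau,s_{\tau+1})-K(\lambda_t,\theta)\to0$$
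on a countable dense set of parameters. Taking $h=\bar\ell$ gives $\sum_{\tau<t}\bar\ell=O(W_t)$. The left side is therefore equicontinuous in $\theta$, and the convergence is uniform.

By uniform continuity of $k$, $K(\lambda_t,\cdot)$ is within $\varepsilon/2$ of its minimum on a ball whose radius does not depend on $t$. The prior masses of such balls are bounded below, by compactness and full support. The probability in (5) is thus at most $C\exp(-W_t(\varepsilon/2-o(1)))$. ∎

**Lemma A.2.** *For every $\theta^\circ\in\Theta$ and every $t$,*
$$G_{\theta^\circ}(z_t)\le\frac{2-\beta}{1-\beta}\int\|G_\theta-G_{\theta^\circ}\|\,\mu_t(d\theta).$$

*Proof.* Call the integral $d_t$. Under any plan started at $s$ and any $Q_\theta$, we have $\delta^j\mathbb Eu(s_j)\le\beta^ju(s)$. Telescoping the Bellman equation therefore gives
$$u(s)v_{\delta_\theta}(s)-J_\theta(\sigma;s)=\mathbb E_\theta^\sigma\sum_{j\ge0}\delta^ju(s_j)G_\theta(z_j).$$
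At $s=s_t$, a Bayes-optimal plan minimizes the $\mu_t$-average of the right side. For a stationary plan that is optimal under $\theta^\circ$, that average is at most $u(s)d_t/(1-\beta)$. All terms are nonnegative. Keeping only the first term for the Bayes-optimal plan gives $\int G_\theta(z_t)\,\mu_t(d\theta)\le d_t/(1-\beta)$. Finally, $G_{\theta^\circ}(z_t)$ exceeds this integral by at most $d_t$. ∎

**Lemma A.3.** *Let $b_t>0$ and $\liminf b_t^{1/t}\le1\le\limsup b_t^{1/t}$. There is a sequence of intervals $[i,j]$ with $i\to\infty$ along which $(b_i+b_{j+1})/\sum_{t=i}^jb_t\to0$.*

*Proof.* Suppose $\sum b_t=\infty$. Fix $i$ and put $B_j=\sum_{t=i}^jb_t$. If $b_{j+1}\ge\varepsilon B_j$ for all large $j$, then $B_j$ and $b_{j+1}$ grow at least like $(1+\varepsilon)^j$, a contradiction. Hence $\liminf_j(b_i+b_{j+1})/B_j=0$ for every $i$.

Suppose $\sum b_t<\infty$, and put $R_i=\sum_{t\ge i}b_t$. If $b_i\ge\varepsilon R_i$ for all large $i$, then $b_i\le R_i=O((1-\varepsilon)^i)$, a contradiction. Choose $i\to\infty$ with $b_i/R_i\to0$, and then choose $j$ large. ∎

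*Proof of Theorem 2.* Work on the event of Lemma A.1 and suppose $\mu_t\to\delta_\theta$. Lemma A.2 gives $G_\theta(z_t)\to0$. Together with (5) and uniform continuity of $k$, this yields
$$\lambda_t(G_\theta)\to0,\qquad\limsup_t\,[K(\lambda_t,\theta)-K(\lambda_t,\theta')]\le0\quad\text{for all }\theta'.\tag{6}$$

Since $W_t\ge t$ and $W_{t+1}=O(W_t)$, any $g$ in the stated interval lies in $[1,\infty)$. Apply Lemma A.3 to $b_t=g^{-t}W_t$. With $B=\sum_{t=i}^jb_t$, put
$$\lambda^{ij}=\frac1B\sum_{t=i}^jg^{-t}\Lambda_t=\sum_{t=i}^j\frac{b_t}B\lambda_t.$$
By (4),
$$\lambda^{ij}(Lf)=\frac gB\sum_{t=i+1}^{j+1}b_t\lambda_t(f)+o(1)=g\lambda^{ij}(f)+o(1).$$
Let $\lambda$ be a limit point of these measures. It satisfies balanced growth. It also satisfies $\lambda(h)\le\limsup_t\lambda_t(h)$ for every $h\in C(Z)$. By (6) this gives optimality and belief restriction. By separation it places $\lambda$ in the stated convex hull.

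If $w_t/W_t\to0$, then (4) reads $\lambda_t(Lf)-\lambda_t(f)\to0$. With (6) this proves the last assertion. ∎

### A.3 Proof of Theorem 3

Work on the event of Lemma A.1. By (4), all limit points of $(\lambda_t)$ lie in the compact set of expanding measures. On that set the minimizer of $K(\lambda,\cdot)$ is unique, and hence continuous in $\lambda$. Let $\theta_t$ be the smallest minimizer of $K(\lambda_t,\cdot)$. Passing to subsequences in (5) and then using Lemma A.2, we get
$$\int|\theta-\theta_t|\,\mu_t(d\theta)\to0,\qquad G_{\theta_t}(z_t)\to0.\tag{7}$$

Suppose $\liminf\theta_t<\theta<\limsup\theta_t$. Put $H_t=\Lambda_t(k'(\theta,\cdot))$ and $h_t=H_t/W_t$. Strict convexity gives $\liminf h_t<0<\limsup h_t$. So for each small $\varepsilon>0$ there are arbitrarily late *windows* $[i,j)$ with
$$h_{i-1}\le0,\qquad0<h_t<\varepsilon\quad(i\le t<j),\qquad h_j\ge\varepsilon.$$
At late dates with $|h_t|\le\varepsilon$ we have $G_\theta(z_t)\le\zeta(\varepsilon)$, where $\zeta(0+)=0$. Indeed, along any subsequence with $h_t\to0$, each limit of $\lambda_t$ has minimizer $\theta$. Thus $\theta_t\to\theta$ along it, and (7) applies.

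**Step 1: $\liminf\theta_t\ge\theta_c$.** Suppose first that $\theta_t\to\theta<\theta_c$. Theorem 2 gives an eigen-equilibrium with belief $\delta_\theta$. By Assumption 5(c) and Theorem 1(ii), it is escaping. Assumption 5(a) then makes the derivative of $K(\lambda,\cdot)$ negative at $\theta$, contradicting belief restriction.

If the claim fails and $\theta_t$ does not converge, choose $\theta<\theta_c$ strictly between its lower and upper limits. By Assumption 5(a) and continuity, $w(s)k'(\theta,z)\le C-\eta w(s)$ for some $C,\eta>0$. For each window, $H_i\le C$, and so
$$\varepsilon W_j-C\le H_j-H_i\le C(j-i)-\eta(W_j-W_i).$$
For late windows this implies
$$j-i\ge\frac{\varepsilon W_j}{2C},\qquad\frac{W_j-W_i}{j-i}\le\frac C\eta.$$
The unweighted frequencies of $z_t$ on these windows are therefore tight. Let $m^\varepsilon$ be a limit point. By (3) and (4), for bounded continuous $f$,
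$$\sum_{i\le t<j}[Qf(z_t)-f(s_t)]=o(W_j)=o(j-i).$$
Thus $m^\varepsilon$ is stationary, with $m^\varepsilon(w)\le C/\eta$ and $m^\varepsilon(G_\theta)\le\zeta(\varepsilon)$. The first bound is uniform in $\varepsilon$. A limit point as $\varepsilon\to0$ contradicts Assumption 5(c).

**Step 2: $w_t/W_t\to0$.** By Step 1, (7) and Assumption 5(b), $\limsup L1(z_t)\le1$ along any subsequence with $w_t\to\infty$. Differencing (4) with $f=1$ gives
$$w_{t+1}=w_tL1(z_t)+o(W_{t+1})\le w_t+o(W_{t+1}).$$
Hence $w_t\le w_{t-n}+o(W_t)$ for each fixed $n$. Summing over $n=1,\dots,N$ gives $Nw_t\le W_t+o(W_t)$, and $N$ is arbitrary.

**Step 3: the limit points.** By Step 2, $\lambda_{t+1}-\lambda_t\to0$ in total variation. Hence $\theta_{t+1}-\theta_t\to0$, and the limit set $I$ of $(\theta_t)$ is an interval. If $I$ is a point, Theorem 2 supplies the eigen-equilibrium.

Otherwise take $\theta$ in the interior of $I$. Now $h_i\to0$ along the windows, so $H_j-H_i\ge(\varepsilon-o(1))W_j$. As $k'$ is bounded, $W_j=O(W_j-W_i)$. Take a limit point of
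$$(\Lambda_j-\Lambda_i)/(W_j-W_i),$$
first along the windows and then as $\varepsilon\to0$. By (4) and Step 2, the resulting measure $\lambda^+$ satisfies balanced growth with $g=1$. It also has $\lambda^+(G_\theta)=0$ and $\lambda^+(k'(\theta,\cdot))\ge0$.

Windows on which $h_t$ falls from $0$ to $-\varepsilon$ give $\lambda^-$ with the same properties and the last inequality reversed. Some convex combination $\lambda$ has $\lambda(k'(\theta,\cdot))=0$. Then $(\lambda,1,\delta_\theta)$ is an eigen-equilibrium. The endpoints of $I$ follow by compactness.

If $\theta>\theta_c$, Theorem 1(i) gives $\lambda^\infty(L1)=\lambda^\infty(1)$, while $L1<1$ holds $\lambda^\infty$-almost everywhere. So $\lambda^\infty=0$.

If there is no Berk-Nash equilibrium, it follows that $I=\{\theta_c\}$. By Theorem 2 and Step 2, every limit point of $(\lambda_t)$ gives an eigen-equilibrium. It is not stationary, and by Assumption 5(a) it is not escaping. ∎

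### A.4 Proof of Corollary 3.3

As $z$ tends to a point of $\partial Z$, $(F(z)+\xi)/\sqrt{w(s)}\to F^\infty$ in $L^2$. Hence $Lf$ extends, with boundary values
$$Lf=|F^\infty|^2f(F^\infty/|F^\infty|),\tag{8}$$
read as zero when $F^\infty=0$. The same argument gives the extensions in Assumption 3 for $u=N+|s|^2$. Since $\delta<1$ and $\delta\max|F_\theta^\infty|^2<1$, we have $\beta<1$ for large $N$.

Next, $\ell_\theta=\frac12|F-F_\theta|^2+\xi\cdot(F-F_\theta)$. Thus $k=|F-F_\theta|^2/(2w)$ extends, and we may take $\bar\ell=w+|\xi|\sqrt w$. Both $\ell_\theta$ and $\bar\ell$ have variance $O(w)$. If $f$ is smooth on the closed ball, then $|\nabla(fw)|\le C\sqrt w$, so $f(s')w(s')$ also has variance $O(w(s))$. This verifies Assumptions 1–4.

Bayes-optimal policies exist in this class. The Bayes operator is continuous, so the Bellman operator on $S\times\Delta(\Theta)$ is a $\beta$-contraction on continuous functions with finite $u$-weighted norm. A measurable maximizer is optimal.

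Now take $(\lambda,g,\delta_\theta)$ from Theorem 2. If $\lambda^\infty=0$, Theorem 1 gives the first alternative. Otherwise $\Sigma=\int ee^\top d\lambda^\infty$ is nonzero and positive semidefinite. Theorem 1(i) and (8), applied to the entries of $ss^\top/w$, give
$$A_\theta\Sigma A_\theta^\top=g\Sigma.$$
The range of $\Sigma$ is therefore invariant under $A_\theta$, and on it $A_\theta/\sqrt g$ is similar to an orthogonal map. This gives the second alternative. Only finitely many values of $g$ are thus possible, so the interval in Theorem 2 is a point. ∎

### A.5 Proof of Theorem 4

The problem is Gaussian because $|\theta-x|\le b$. The function $P_\theta$ is smooth and nondecreasing in $\theta$. Substituting a quadratic value function in the Bellman equation gives
$$G_\theta=\frac{(\kappa+P_\theta)(x-x_\theta)^2|s|^2}{u(s)}.\tag{9}$$
Also, $k'=((\theta-a)|s|^2+s\cdot\psi(s))/w(s)$. So $K(\lambda,\cdot)$ is strictly convex unless $\lambda$ is carried by $s=0$. Such a measure is not expanding, since $Q$ has no atoms. At infinity, $k'(\theta_c,\cdot)=\theta_c-a<0$, and $L1=\rho(\theta)^2$ at the optimal action. This proves Assumptions 5(a) and 5(b).

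For 5(c), let $\rho=\rho(\theta)>1$, $B=(\|\psi\|+1)/(\rho-1)$ and $f(s)=e^{-\max\{|s|,B\}}$. Under optimal actions, $s'=\rho s-\psi(s)+\xi$. If $|s|\le B$, then $Qf<e^{-B}=f(s)$. If $|s|>B$, then $|\rho s-\psi(s)|\ge|s|+1$, so $Qf\le e^{-|s|-1/2}<f(s)$. No stationary probability can exist.

#### A.5.1 Part (i)

By Theorem 3, $\mu_t\to\delta_{\theta_c}$ and every limit point $\lambda$ of $(\lambda_t)$ is critical. The state marginal of its stationary part is stationary for $s'=s-\psi(s)+\xi$. This chain has a positive transition density, so that marginal is its unique stationary law $m_c$.

The time average of a bounded continuous $f$ is $\lambda_t(f/w)/\lambda_t(1/w)$, which therefore tends to $m_c(f)$. Along a subsequence with $\lambda_t\to\lambda$, the time average of $|s|^2$ tends to
$$m_c(|s|^2)+\lambda(\partial Z)/\lambda(1/w)>m_c(|s|^2).$$
The first-order condition $\lambda(k'(\theta_c,\cdot))=0$ says that this limit equals $m_c(s\cdot\psi)/(a-\theta_c)$. This proves (2).

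#### A.5.2 Part (ii)

Let $\|\psi-\psi^c\|\le\varepsilon\le1$, and suppose $m$ is a Berk-Nash equilibrium. Its weighted divergence is $\frac12m(|(\theta-a)s+\psi|^2)$, and stationarity gives $m(|s|^2)\ge1$. The divergence is strictly convex if $m(|s|^2)<\infty$, and is finite only at $\theta=a$ otherwise. In either case the belief is some $\delta_\theta$. By Assumption 5(c), $\theta\ge\theta_c$, so $\rho=\rho(\theta)\in[\rho_0,1]$ with $\rho_0=\rho(b)>0$. Hence
$$|\rho s-\psi(s)|\le|s|-\min\{\rho_0|s|,c\}+1.$$

Choose $c_0$ with $e^{1-c_0}\mathbb Ee^{|\xi|}\le\frac12$. For $c\ge c_0$, the function $V=e^{|s|}$ satisfies $QV\le V/2+C$, where $C$ depends only on $\rho_0$ and $d$. Iteration and stationarity give
$$m(V\wedge R)\le m\big((2^{-n}V+2C)\wedge R\big).$$
Letting $n\to\infty$ and then $R\to\infty$ yields $m(V)\le2C$.

Put $y=m(s\cdot\psi)/m(|s|^2)$. Since $\theta>0$, belief restriction gives $y\le a-\theta\le a-\theta_c$. By Cauchy–Schwarz,
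$$0<1-a+\theta_c\le1-y\le\|s-\psi\|_{L^2(m)}\le\varepsilon+\|(|s|-c)^+\|_{L^2(m)}.$$
The exponential moment bound makes the last norm tend to zero as $c\to\infty$, uniformly over such $m$. This is a contradiction for large $c$ and small $\varepsilon$. Both $\rho_0$ and $\theta_c$ are continuous in $(a,b,\kappa,\delta)$, so the contradiction holds on a neighborhood.

#### A.5.3 Part (iii)

Put $D_t=\sum_{\tau<t}s_\tau^2$ and $y_t=D_t^{-1}\sum_{\tau<t}s_\tau\psi(s_\tau)$. By part (i), $D_t/t$ has a finite positive limit, and eventually $\theta_t=a-y_t$, with $\theta_t\to\theta_c$. The posterior has density proportional to $\exp(-D_t(\theta-\hat\theta_t)^2/2)$ relative to the prior, where eventually
$$\hat\theta_t=\theta_t+D_t^{-1}\sum_{\tau<t}s_\tau\xi_{\tau+1}.$$
The martingale argument of Lemma A.1, with normalizer $W_t^{0.55}$, gives $\hat\theta_t-\theta_t=o(t^{-0.45})$. The lower bound on the prior density makes the normalizing integral at least of order $t^{-1/2}$. Hence $\int|\theta-\theta_t|\,d\mu_t=O(t^{-0.45})$.

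Put $\varepsilon_t=\rho(\theta_t)-1$. It suffices to prove $\limsup\varepsilon_t\ln t=c^2$. Write $s_{t+1}=F_t+\xi_{t+1}$. By (9), $G_\theta$ is Lipschitz in $\theta$ in supremum norm. Lemma A.2 and (9) then give, for all large $t$,
$$|F_t-(1+\varepsilon_t)s_t+\psi(s_t)|\le t^{-1/5}(1+|s_t|).\tag{10}$$

**Upper bound.** Fix $\alpha'>\alpha>c^2$ and $c<c_1<c_2<\sqrt\alpha$. Choose $B>0$ so that $\mathrm{sign}(s)\psi(s)\le(c+c_1)/2$ for $|s|\ge B$. For an integer $T$, put $\varepsilon=\alpha/\ln T$. Let $E_T$ be the event that, for all $t\in[T-T/\ln^2T,\,T]$,
$$|s_t|\le T,\qquad\text{and}\qquad\mathrm{sign}(s_t)F_t\ge(1+\varepsilon)|s_t|-c_1\ \text{ whenever }|s_t|\ge B.\tag{11}$$
Since $y_t\to a-\theta_c>0$,
$$\theta_t-\theta_{t+1}=\frac{s_t\psi(s_t)-y_ts_t^2}{D_{t+1}}\le\frac Ct$$
for large $t$. Thus $\varepsilon_t\ge\varepsilon_T-O(\ln^{-2}T)$ on this interval. By (10) and $D_{t+1}=O(t)$, the inequality $\varepsilon_T\ge\alpha'/\ln T$ implies $E_T$ for all large $T$. We show that $\sum_T\mathbb P(E_T)<\infty$.

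Divide the interval into blocks of $J+1$ transitions, where $J=\lceil\ln^3T\rceil$. The first transition of a block reaches $|s|\ge B$ with conditional probability at least $\mathbb P(\xi\ge B)$. Relabel this state as $s_0$ and the remaining shocks as $\xi_1,\dots,\xi_J$. Reverse all signs if necessary, so that $s_0\ge B$. Put
$$\phi=(1+\varepsilon)^{-1},\qquad v_j=2c_2\phi^j,\qquad\eta=(c_2-c_1)/3.$$
Call the block *successful* if it starts in this way and the event
$$A=\Big\{\sum_{j\le i}(\xi_j-v_j+\eta)\ge0\ \text{ for all }i\le J\Big\}$$
occurs. On $A$, summation by parts gives $\sum_{j\le i}\phi^j(\xi_j-v_j+\eta)\ge0$. Also $\sum_{j\le i}\phi^{2j}\ge(\phi/2)\sum_{j\le i}\phi^j$. If (11) holds and $T$ is large, induction on $i$ gives
$$\phi^i(s_i-B)\ge\sum_{j\le i}\phi^j(\xi_j-c_1)\ge(c_2\phi-c_1-\eta)\sum_{j\le i}\phi^j\ge\eta\phi.$$
Then $s_J\ge\eta(1+\varepsilon)^{J-1}>T$. So no block is successful on $E_T$.

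To bound $\mathbb P(A)$, shift the mean of each $\xi_j$ to $v_j$. Under the shifted law, $A$ has probability at least $p>0$, the probability that a Gaussian random walk with drift $\eta$ stays nonnegative. The density of the original law relative to the shifted one is
$$\exp\Big(-|v|^2/2-\sum_jv_j(\xi_j-v_j)\Big).$$
Chebyshev's inequality therefore gives
$$\mathbb P(A)\ge\frac p2\exp\Big(-\frac{|v|^2}2-|v|\sqrt{2/p}\Big),\qquad\frac{|v|^2}2\le\frac{2c_2^2}{2\varepsilon+\varepsilon^2}\le\frac{c_2^2}\alpha\ln T.$$
For large $T$, each block thus succeeds with conditional probability at least $T^{-\gamma}$, for some $\gamma<1$. Consequently $\mathbb P(E_T)\le\exp(-T^{1-\gamma}/(2\ln^5T))$, which is summable. Borel–Cantelli and $\alpha'\downarrow c^2$ give $\limsup\varepsilon_t\ln t\le c^2$.

**Lower bound.** Fix $0<\alpha'<\alpha<c^2$, and let $E$ be the event that $\varepsilon_t\le\alpha'/\ln t$ for all large $t$. Choose $\sqrt\alpha<c_2<c_1<c$ and $\eta>0$ with $\gamma:=(c_2^2-\eta^2)/\alpha>1$. Choose $B\ge2\|\psi\|+2$ so large that $\mathrm{sign}(s)\psi(s)\ge(c+c_1)/2$ for $|s|\ge B$, and
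$$\chi:=e^{-2\eta(c_1-c_2)}+e^{2c_2^2-2\eta B}<1.$$
Let $T$ run through large powers of two and put $\varepsilon=\alpha/\ln T$. On $E$, (10) and $\varepsilon_t\to0$ imply that, for large $T$ and all $t\ge T$,
$$|F_t|\le(1+\varepsilon)|s_t|-c_1\quad\text{whenever }|s_t|\ge B.\tag{12}$$

Put $r^*=(c_2-\eta)/\varepsilon$. Let $\Phi(r)=2c_2r-\varepsilon r^2$ on $[0,r^*]$, continued linearly with slope $2\eta$. Then $\Phi$ is concave and increasing, $2\eta r\le\Phi(r)\le2c_2r$, and $\Phi(r^*)=\gamma\ln T$. Put $V(s)=e^{\Phi(|s|)}$.

Suppose (12) holds at $t$ and $r=|s_t|\in[B,r^*]$. Let $p=\Phi'(r)=2(c_2-\varepsilon r)\in[2\eta,2c_2]$. Write $\mathbb E_t$ for expectation given the history through $z_t$. Concavity and the bound $\mathbb E_te^{p|s_{t+1}|}\le e^{p^2/2}(e^{p|F_t|}+1)$ give
$$\frac{\mathbb E_tV(s_{t+1})}{V(s_t)}\le e^{p(\varepsilon r-c_1+p/2)}+e^{p^2/2-pr}\le\chi.$$
If $|s_t|<B$, then $|F_t|\le bB+\|\psi\|$, so $\mathbb E_tV(s_{t+1})\le C$ uniformly in $T$.

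Let $\sigma$ be the first $t\ge T$ with $|s_t|\le B$. Let $\tau$ be the first $t\ge\sigma$ at which $|s_t|>r^*$ or (12) fails. The numbers
$$M_i=\mathbb E\big[V(s_{\sigma+i});\ \sigma\le2T,\ \sigma+i\le\tau\big]$$
satisfy $M_0\le e^{2c_2B}$ and $M_{i+1}\le\chi M_i+C$. They are therefore bounded uniformly in $i$ and $T$. By Markov's inequality,
$$\mathbb P(\sigma\le2T,\ \tau\le4T,\ |s_\tau|>r^*)\le CT^{1-\gamma},$$
which is summable over powers of two. Also $\sigma\le2T$ eventually, because the frequencies converge to $m_c$, which has full support. Hence, almost surely on $E$, we have $\sigma\le2T$ and $\tau>4T$ for all large $T$.

The bound on $M_i$ also shows that
$$\mathbf 1\{\sigma\le2T,\ \tau>4T\}\ \frac1{2T}\sum_{2T\le t<4T}e^{2\eta|s_t|}$$
has bounded expectation. By Fatou's lemma its lower limit is almost surely finite. On $E$, the function $s^2$ is therefore uniformly integrable for the frequencies on $[2T,4T)$ along some subsequence. These frequencies converge weakly to $m_c$, so along that subsequence
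$$(D_{4T}-D_{2T})/(2T)\to m_c(s^2).$$
This contradicts (2). Thus $\mathbb P(E)=0$, and letting $\alpha'\uparrow c^2$ completes the proof. ∎
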